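# Projection in Causal Bayesian Networks: Identifiability Is Preserved, Bounds Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what is lost when a causal Bayesian network with hidden variables and finite state spaces is replaced by its projection, the semi-Markovian graph in which each hidden variable is a root with two children. Huang and Valtorta (2006) proved that a causal effect is identifiable in the one graph exactly when it is identifiable in the other. We show that this equivalence does not extend to bounds on the effect.

First, we construct graphs with $m$ outcomes on which two models with the same positive observed distribution can differ by nearly 1 on the interventional probability of a joint outcome. On the projection, no two such models differ by more than $2^{-\Omega(\sqrt m)}$. For outcomes without children, the exponent is optimal up to a constant factor.

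Second, we give a graph with five observable variables and a positive distribution that fits both the graph and its projection. At this distribution the projection fixes the effect at exactly $1/2$, while the original graph allows every value in $[\varepsilon,1-\varepsilon]$. Both examples extend to projections that keep hidden variables with up to $d$ children, for any fixed $d$.

## Introduction

This paper concerns the accuracy with which a causal effect can be inferred from a causal graph and nonexperimental data. The usual first step is to replace the hidden part of the graph by pairwise confounders (Verma 1993). We ask: if the resulting projection determines an effect to within a small error, does the original graph do so too?

For exact identifiability from the graph, the answer is yes. Tian and Pearl (2003) gave an identification algorithm for semi-Markovian graphs. Shpitser and Pearl (2006) and, independently, Huang and Valtorta proved it complete. Huang and Valtorta (2006) then treated arbitrary hidden structure. They expected a graph and its projection to be equivalent, with the same causal effects, and they proved the part of this that identifiability requires. The two graphs also have the same identifying formulas (Richardson et al. 2023) and the same equality constraints (Evans 2018).

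The two graphs need not generate the same distributions (Fritz 2012; Steudel & Ay 2015). Evans (2016) therefore introduced a finer summary with hyperedges, and Ansanelli, Wolfe and Spekkens (2024) showed that suitable experiments distinguish any two such summaries. Methods for bounding effects work with explicit hidden variables (Balke & Pearl 1997; Zhang, Tian & Bareinboim 2022; Bellot 2026), and Li et al. (2023) study identification to within a given error. To our knowledge, this work leaves open how much projection can change the accuracy with which an effect is determined.

There are two versions of the question. The first uses only the graph. Call the *gap* of an effect the supremum of the disagreement between two models with the same positive observed distribution. We show that a gap of $1-\varepsilon$ can fall to $2^{-\Omega(\sqrt{\varepsilon m})}$ under projection, where $m$ is the number of outcomes (Theorem 1). If the outcomes have no children and $\varepsilon\le 1/2$, it cannot fall below $2^{-\sqrt{2\varepsilon m}}$ (Theorem 3).

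The second version fixes a positive distribution that fits both graphs. We show that the projection can then imply that a treatment has no effect at all, although the original graph leaves the effect almost arbitrary (Theorem 4).

We also show that the two failures cannot be combined when the outcomes have no children and all other observable variables are treatments. In that case, a small gap on the projection does carry over to the original graph, provided that the data fit the projection (Theorem 2).

The next section fixes notation, and section three collects the lemmas that we use repeatedly. Section four treats effects of the form $Q[S]$. Section five treats general treatment sets and gives the five-variable example. Section six concludes.

## Definitions and Notations

A *causal graph* $G$ is a finite directed acyclic graph with observable nodes $N$ and hidden nodes $U$. A *model* on $G$ gives each node a finite state space and a conditional distribution given its parents. Equivalently, each variable is a function of its parents and of a private noise variable, where the noise variables are finite and independent.

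We write $P(n)$ for the distribution of $N$. For disjoint sets $T,S\subseteq N$ of *treatments* and *outcomes*, $P_t(s)$ is the probability of $S=s$ under $do(T=t)$, and $P_T(S)$ is the collection of these numbers. When $T=N\setminus S$, it is denoted $Q[S]$. We put $m=|S|$.

A *hidden path* is a directed path of positive length whose internal nodes are all hidden. A hidden node *covers* a set $B\subseteq N$ if it has a hidden path to each member of $B$.

**Definition 1** For $d\ge2$, the graph $PJ_d(G)$ has observable nodes $N$, and a link $V\to W$ whenever $G$ has a hidden path from $V$ to $W$. For each covered set $B$ with $2\le|B|\le d$, it has a hidden root $U_B$ with children $B$. The *projection* of $G$ is $PJ(G)=PJ_2(G)$.

This is the projection used by Huang and Valtorta. As in their paper, it is a causal graph in its own right, in which each *bidirected link* $V\leftrightarrow W$ stands for one hidden variable. Note that $PJ(PJ_d(G))=PJ(G)$.

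**Definition 2** The *gap* of $P_T(S)$ on $G$ is
$$\gamma_G=\sup\,\bigl|P^{M_0}_t(s)-P^{M_1}_t(s)\bigr|.$$
The supremum is over all finite state spaces, all values $t,s$, and all models $M_0,M_1$ on $G$ with $P^{M_0}(n)=P^{M_1}(n)>0$. The effect is *identifiable* if $\gamma_G=0$. Otherwise its *threshold* is the least size $k$ of a set $A\subseteq S$ for which $P_T(A)$ is unidentifiable.

Thus two models with the same positive $P(n)$ agree, under $do(t)$, on the joint distribution of any $k-1$ outcomes.

The remaining notions refer to $PJ(G)$. A set of observable nodes is *connected* if the bidirected links inside it connect it. The *c-components* of a set are its maximal connected subsets. Adapting the term of Shpitser and Pearl (2006), a *hedge* is a pair $(C,F)$ of nonempty connected sets, with $C\subsetneq F$, such that each node of $F\setminus C$ has a directed path inside $F$ to $C$.

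Sums of bits are taken modulo 2. The constants in $O(\delta)$ depend only on the graph.

## Lemmas

We start with two known results. The first is the criterion of Huang and Valtorta (2006), expressed in terms of the projection. See also Shpitser and Pearl (2006) and Richardson et al. (2023, Theorem 48).

**Lemma 1** *Let $D$ consist of $S$ and all observable nodes that have a directed path to $S$ in $PJ(G)$ avoiding $T$. Then $P_T(S)$ is unidentifiable in $G$ if and only if there is a hedge $(C,F)$ in which $C$ is a c-component of $D$.*

In particular, the threshold is the same in $G$ and in every $PJ_d(G)$. The second result is due to Finner (1992).

**Lemma 2** *Let $g_1,\dots,g_m$ be nonnegative functions of independent finite random variables, each of which is an argument of at most $d$ of the functions. Then*
$$E\prod_i g_i\le\prod_i\bigl(E\,g_i^d\bigr)^{1/d}.$$

The next lemma uses the copying argument from Lemma 7 of Huang and Valtorta (2006).

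**Lemma 3** *For each model on $PJ_d(G)$ there is a model on $G$ with the same observable state spaces, the same $P(n)$, and the same causal effects. Hence $\gamma_{PJ_d(G)}\le\gamma_G$.*

Proof: Assign each $U_B$ to a hidden node of $G$ that covers $B$. Let each hidden node of $G$ store the values of all its parents, together with an independent sample of each $U_B$ assigned to it. By induction along hidden paths, every observable node can recover the values of its parents in $PJ_d(G)$, with or without an intervention. It then applies its original conditional distribution. □

We now modify the parity construction of Shpitser and Pearl (2006). The aim is an event that is impossible in the observed system but almost certain under an intervention.

**Lemma 4** *Let $(C,F)$ be a hedge, let $T$ meet $F$ but not $C$, and let $0<\delta<1$. We can put independent bits $u_e$ on bidirected links inside $F$, give each $V\in F\setminus C$ a bit $a_V$, and give each node of $C$ a status, open or closed. Each $a_V$ and each status is a function of the bits held by that node's parents in $PJ(G)$, and the following hold.*

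1. *Without intervention, every value of the vector $a$ has positive probability.*
2. *Without intervention, some node of $C$ is closed, whatever the value of $u$.*
3. *For a suitable intervention on the bits $a_V$ with $V\in T\cap F$, all nodes of $C$ are open with probability $1-O(\delta)$.*

Proof: For each $V\in F\setminus C$, choose a child $\operatorname{next}(V)\in F$ on a shortest directed path inside $F$ to $C$. Choose a spanning forest of bidirected links of $F$ in which each tree contains exactly one node of $C$. This forest has $|F\setminus C|$ links. Give each of them a bit $u_e$ that equals 1 with probability $\delta$. For $V\in F$, put
$$\sigma_V=\sum_{e\ni V}u_e+\sum_{W:\ \operatorname{next}(W)=V}a_W ,\tag{1}$$
and let $a_V=\sigma_V$ for $V\notin C$.

Choose $X\in T\cap F$ whose path under $\operatorname{next}$ contains no further node of $T$, and let $V^*\in C$ be the end of that path. Declare $V^*$ open when $\sigma_{V^*}=1$. Declare any other $V\in C$ open when $\sigma_V=0$.

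The map $u\mapsto a$ is linear between spaces of equal dimension. If $a=0$, the bits $u_e$ at each node outside $C$ sum to zero, and removing leaves of the forest one at a time gives $u=0$. So the map is a bijection, which proves the first claim.

Now sum (1) over $F$. Each $u_e$ occurs twice and each $a_W=\sigma_W$ occurs once, so $\sum_{V\in C}\sigma_V=0$. This proves the second claim.

Finally, set $a_X=1$ and set the other bits of $T\cap F$ to 0. When $u=0$, we have $a_V=1$ exactly along the chosen path, and all nodes of $C$ are open. □

**Lemma 5** *If the outcomes have no children and $P_T(S)$ has threshold $k$, then $\gamma_{PJ(G)}\ge2^{1-k}$.*

Proof: Take $A\subseteq S$ of size $k$ with $P_T(A)$ unidentifiable. Let $D$ and $(C,F)$ be given by Lemma 1 for this effect. The set $F$ meets $T$, since otherwise it would be a connected subset of $D$ larger than $C$. Apply Lemma 4. No outcome receives an $a$-bit, because the nodes of $F\setminus C$ have children.

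We define models $M_\theta$ for $\theta=0,1$. Put new independent fair bits on the links of a bidirected spanning tree of $C$. At each $V\in C$, sum the incident bits, and add $\theta$ at one fixed node. The resulting vector is uniform among the vectors of parity $\theta$, so its coordinates on any proper subset of $C$ are independent fair bits. Let $b_V$ be the coordinate at $V$ if $V$ is open, and a private fair bit if $V$ is closed. Put $b_V=0$ outside $C$.

Each node of $D\setminus A$ chooses one child in $D$. Each $V\in D$ computes a bit $r_V$ as the sum of three terms: $b_V$, the bits $r_W$ of the nodes that chose $V$, and a private noise bit that equals 1 with probability $\delta$. The state of an observable variable consists of whichever of $a_V,r_V$ it has. A variable with neither is an independent bit that equals 1 with probability $\delta$.

Without intervention, some node of $C$ is closed. Hence $(b_V)_{V\in C}$ is uniform given $u$, and $P(n)$ does not depend on $\theta$. It is positive because $a$ has full support and the noise gives $r$ full support for each $a$.

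Under the intervention of Lemma 4, with probability $1-O(\delta)$, the vector $(r_V)_{V\in A}$ has parity $\theta$ and all other outcomes are 0. There are $2^{k-1}$ even vectors. So some $s$ has probability at least $2^{1-k}-O(\delta)$ in $M_0$ and $O(\delta)$ in $M_1$. Let $\delta\to0$. □

## Loss Under Projection For Q[S]

Throughout this section, $S=\{Y_1,\dots,Y_m\}$, the outcomes have no children, and $T=N\setminus S$.

We first bound the gap on $PJ_d(G)$ independently of $m$. Lemma 2 is used here as in the tail bounds of Gavinsky et al. (2015). Bogdanov et al. (2022) study a related question for sources of small locality or degree.

**Lemma 6** *If $Q[S]$ has threshold $k$, then $\gamma_{PJ_d(G)}\le2^{1/4-k/(2d)}$.*

Proof: The bound is trivial for $k=1$, so let $k\ge2$. Fix $t,s$ and two models on $PJ_d(G)$ with the same positive $P(n)$. Under $do(t)$, let $I_i$ indicate that $Y_i\ne s_i$, and let $L$ be the number of indices with $I_i=1$.

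All observable parents of $Y_i$ are fixed. So $I_i$ is a function of hidden roots and private noise, and Lemma 2 applies. The numbers $p_i=E\,I_i$ agree in the two models. Put $\lambda=\frac1d\sum_ip_i$ and $\rho=4^{1/d}$. In both models,
$$P_t(s)\le\prod_i(1-p_i)^{1/d}\le e^{-\lambda},\qquad E\rho^L\le\prod_i(1+3p_i)^{1/d}\le e^{3\lambda}.\tag{2}$$

Consider the polynomial $f(z)=E_0z^L-E_1z^L$. The difference between the two effects is $\Delta=|f(0)|$. Polynomials in $L$ of degree less than $k$ have equal expectations in the two models, so $f(z)=(z-1)^kg(z)$ for a polynomial $g$.

On the circle $|z|=\rho$ we have $|z-1|=|\rho-z/\rho|$. The maximum modulus principle for $g(z)(\rho-z/\rho)^k$ therefore gives
$$\rho^k\Delta\le\max_{|z|=\rho}|f(z)|\le2e^{3\lambda}.$$
By (2) we also have $\Delta^3\le e^{-3\lambda}$. Multiplying, we obtain $\Delta^4\le2\rho^{-k}=2^{1-2k/d}$. □

When a single hidden node covers the outcomes, the identifiable marginals are the only restriction on the gap.

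**Lemma 7** *Let $m\ge2$, and suppose that a hidden node covers $S$. Let $\mu_0,\mu_1$ be distributions on $\{0,1\}^S$ with equal marginals on every $A$ for which $P_T(A)$ is identifiable. Then $\gamma_G\ge|\mu_0(\mathbf 0)-\mu_1(\mathbf 0)|$.*

Proof: By Lemma 3 it suffices to build models on $PJ_m(G)$. Mix each $\mu_\theta$ with the uniform distribution, giving the latter weight $\delta$. This makes it positive and preserves the hypothesis.

Let $A\subseteq S$ be inclusion-minimal with $P_T(A)$ unidentifiable. In Lemma 1 we have $D=A$, and minimality forces $C=A$. So there is a hedge $(A,F)$. Since outcomes have no children, $F\setminus A\subseteq T$.

Run an independent copy of Lemma 4 for each such $A$. The state of a treatment is the list of its $a$-bits, or a private fair bit if it has none. Call an outcome *active* if it is open in every copy whose set $A$ contains it.

In $M_\theta$, the hidden root $U_S$ holds an independent sample from $\mu_\theta$. An active outcome equals its coordinate of this sample. Any other outcome is a private fair bit.

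Without intervention, condition on all the $u$-bits. They determine the $a$-bits and the set $B$ of active outcomes. By Lemma 4, $B$ contains none of the minimal sets $A$, so $\mu_0$ and $\mu_1$ agree on $B$. The conditional distribution of $S$ is thus positive and the same in both models. The treatments have full support, so $P^{M_0}(n)=P^{M_1}(n)>0$.

Let $t$ combine the interventions of all the copies. Under $do(t)$, all outcomes are active with probability $1-O(\delta)$. Hence $P_t^{M_\theta}(\mathbf 0)=\mu_\theta(\mathbf 0)+O(\delta)$. Let $\delta\to0$. □

Suitable distributions come from approximate inclusion–exclusion (Linial & Nisan 1990). The explicit form below follows Špalek (2008) and Bun and Thaler (2015). We include the calculation to fix the constant.

**Lemma 8** *For $2\le k\le m$ there are distributions $\mu_0,\mu_1$ on $\{0,1\}^m$ that agree on every $k-1$ coordinates and satisfy*
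$$\mu_0(\mathbf 0)-\mu_1(\mathbf 0)\ge1-\frac{5(k-1)^2}{2m}.$$

Proof: Put $\ell=k-1$ and $c=\lfloor m/\ell^2\rfloor$. If $c<2$, the right side is negative and we take $\mu_0=\mu_1$. Otherwise, consider the $k+1$ points $0,1,c,4c,\dots,\ell^2c$, with weights $w_x=\prod_{x'\ne x}(x'-x)^{-1}$.

By Lagrange interpolation, $\sum_xw_xp(x)=0$ whenever $\deg p<k$. The signs alternate, so the positive weights are at 0 and at $cj^2$ for odd $j$. From the identity
$$\prod_{1\le i\le\ell,\ i\ne j}|i^2-j^2|=\frac{(\ell-j)!\,(\ell+j)!}{2j^2}$$
we get
$$\frac{|w_{cj^2}|}{w_0}=\frac{2\,(\ell!)^2}{(cj^2-1)(\ell-j)!\,(\ell+j)!}\le\frac{2}{(c-1)j^2}.$$
Since $\sum_{j\text{ odd}}j^{-2}<5/4$, the positive weights total at most $w_0(c+3/2)/(c-1)$. The negative weights have the same total in absolute value.

For $\mu_0$, draw $x$ from the normalized positive weights, and then draw a uniform string with $x$ ones. For $\mu_1$, use the absolute values of the negative weights. Given $x$, the probability of a pattern on $k-1$ coordinates is a polynomial in $x$ of degree less than $k$. So the marginals agree. Finally, $\mu_1(\mathbf 0)=0$ and
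$$\mu_0(\mathbf 0)\ge1-\frac{5/2}{c+3/2}\ge1-\frac{5\ell^2}{2m}.\qquad\square$$

It remains to find a small graph in which exactly these marginals are identifiable. For $2\le k\le m$, let $G_{m,k}$ have outcomes $Y_1,\dots,Y_m$, and treatments $X_0$ and $X_{i,j}$ for $1\le i\le m$ and $1\le j\le k$. Its links are:

- $X_0\to X_{i,k}$ and $X_{i,1}\to Y_i$, for all $i$;
- $X_{i,j}\to X_{i',j-1}$, for $j\ge2$ and $i<i'$;
- $X_0\leftrightarrow X_{i,1}$ and $X_{i,1}\leftrightarrow X_{i,j}$, for all $i$ and all $j\ge2$;
- links from one further hidden root $H$ to $X_0,Y_1,\dots,Y_m$.

**Lemma 9** *In $G_{m,k}$, for nonempty $A\subseteq S$, the effect $P_T(A)$ is unidentifiable if and only if $|A|\ge k$.*

Proof: The set $A$ is connected, so by Lemma 1 we must decide whether there is a hedge $(A,F)$.

Suppose there is one. The set $F\setminus A$ consists of treatments. The only treatment with a bidirected link to an outcome is $X_0$, so $X_0\in F$. A directed path inside $F$ from $X_0$ to $A$ has the form
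$$X_0\to X_{i_k,k}\to\dots\to X_{i_1,1}\to Y_{i_1},\qquad i_k<\dots<i_1.$$
Each $X_{i_j,1}$ belongs to $F$, since for $j\ge2$ it is the only bidirected neighbor of $X_{i_j,j}$. Its only child $Y_{i_j}$ must then belong to $A$. So $|A|\ge k$.

Conversely, suppose that $A$ contains outcomes with indices $i_k<\dots<i_1$. Adding $X_0$ and all the nodes $X_{i_j,j}$ and $X_{i_j,1}$ to $A$ gives a hedge. □

Lemmas 6 to 9 together prove our first result.

**Theorem 1** *Let $2\le k\le m$ and $G=G_{m,k}$. For the effect $Q[S]$ and every $d\ge2$,*
$$\gamma_G\ge1-\frac{5(k-1)^2}{2m},\qquad \gamma_{PJ_d(G)}\le2^{1/4-k/(2d)}.$$
*In particular, if $0<\varepsilon<1$ and $\varepsilon m\ge3$, the choice $k=1+\lfloor\sqrt{2\varepsilon m/5}\rfloor$ gives*
$$\gamma_G\ge1-\varepsilon,\qquad\gamma_{PJ_d(G)}\le2^{1/4-0.3\sqrt{\varepsilon m}/d}.$$

When the gap on the projection is small, a distribution that witnesses a large gap on $G$ cannot fit the projection. We prove this by adapting the truncated inclusion–exclusion argument of Even et al. (1998).

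**Theorem 2** *Let the outcomes have no children, and let $T=N\setminus S$. If a model $M_0$ on $PJ(G)$ and a model $M_1$ on $G$ have the same positive $P(n)$, then*
$$\bigl|P_t^{M_0}(s)-P_t^{M_1}(s)\bigr|\le2\,\gamma_{PJ(G)}^{1/9}.$$

Proof: By Lemma 3, the two models agree on all identifiable effects. We may therefore assume that $Q[S]$ is unidentifiable, with threshold $k$. Put $\eta=2^{(1-k)/9}$. By Lemma 5 it suffices to prove the bound $2\eta$, which is trivial for $k=1$.

Let $k\ge2$. Under $do(t)$, mark each outcome with $Y_i\ne s_i$ independently with probability $\alpha$. Let $L$ count the marks, and let $\pi_\theta(\alpha)$ be the probability of $L=0$ in $M_\theta$. This function is continuous and nonincreasing, from 1 at $\alpha=0$ to $P_t^{M_\theta}(s)$ at $\alpha=1$.

The moments $E\binom Lj$ agree in the two models for $j<k$. The Bonferroni inequalities then give
$$|\pi_0(\alpha)-\pi_1(\alpha)|\le E_0\binom L{k-1}\le2^{1-k}E_03^L.$$
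Lemma 2, applied in $M_0$ with $d=2$, gives $E_03^L\le e^{4E_0L}$ and $\pi_0(\alpha)\le e^{-E_0L/2}$. So whenever $\pi_0(\alpha)\ge\eta$,
$$|\pi_0(\alpha)-\pi_1(\alpha)|\le\eta^9\,\pi_0(\alpha)^{-8}\le\eta.$$
If $\pi_0(1)\ge\eta$, we are done. Otherwise choose $\alpha$ with $\pi_0(\alpha)=\eta$. Both effects then lie in $[0,2\eta]$. □

## Loss Under Projection For $P_t(s)$

We now allow any treatment set. We first show that, for outcomes without children, no graph separates the two gaps much further than Theorem 1 does. The Chebyshev argument is that of Linial and Nisan (1990).

**Theorem 3** *Let $P_T(S)$ be unidentifiable in $G$, and suppose that its $m$ outcomes have no children. Then*
$$2^{-\sqrt{m(1-\gamma_G)/\gamma_G}}\le\gamma_{PJ(G)}\le\gamma_G.$$
*In particular, if $\gamma_G\ge1-\varepsilon\ge1/2$, then $\gamma_{PJ(G)}\ge2^{-\sqrt{2\varepsilon m}}$.*

Proof: The upper bound is Lemma 3. Let $k$ be the threshold. By Lemma 5 it suffices to show that
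$$\gamma_G\le\frac{m}{m+(k-1)^2}.\tag{3}$$
This is trivial for $k=1$, so let $m\ge k\ge2$.

Let $p(x)$ be the Chebyshev polynomial of degree $k-1$, evaluated at $(m+1-2x)/(m-1)$. Then $|p|\le1$ on $[1,m]$. The Chebyshev polynomial is convex on $[1,\infty)$, and has value 1 and derivative $(k-1)^2$ at 1. Hence $K=p(0)\ge1+2(k-1)^2/m$.

Take two models with the same positive $P(n)$, and let $\pi_0\ge\pi_1$ be their values of $P_t(s)$. Let $L$ count the outcomes that differ from $s$ under $do(t)$. Since $E\,p(L)$ is the same in both models,
$$K\pi_0-(1-\pi_0)\le K\pi_1+(1-\pi_1).$$
Thus $(K+1)(\pi_0-\pi_1)\le2$, which gives (3). □

We turn to a single treatment, a single binary outcome, and a distribution that fits both graphs. Fritz (2012) observed that, with pairwise confounders, two perfectly correlated variables can depend only on the confounder they share. Perfect correlation is ruled out when $P(n)>0$. We instead force the *response functions* of the variables to determine one another, while their observed values have full support.

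For $d\ge2$, put $\ell=d-1$. The graph $K_d$ has the $2d+1$ observable nodes
$$X,\ Y,\ W_1,\dots,W_\ell,\ Z_0,\dots,Z_\ell.$$
Its links are $Z_0\to X\to Y$ and $Z_j\to W_j$ for $1\le j\le\ell$, together with links from a single hidden root $H$ to $X,Y,W_1,\dots,W_\ell$.

Let $q$ be even, and let $\Omega$ be the set of complex $q$th roots of unity. Draw a vector $c\in\{0,1\}^\ell$ and a function $h:\{0,1\}^\ell\to\Omega$, uniformly and independently. For $u,v\in\{0,1\}^\ell$, put
$$f(u,v)=(-1)^{u\cdot(v+c)}h(v).$$
This is the Maiorana–McFarland form of a bent function (McFarland 1973).

Write $v[j{:}\beta]$ for $v$ with its $j$th coordinate replaced by $\beta$. The Hadamard transform in the $j$th pair of coordinates is the unitary map
$$(\Phi_jf)(u,v)=\frac12\sum_{\alpha,\beta\in\{0,1\}}(-1)^{\alpha u_j+\beta v_j}f\bigl(u[j{:}\alpha],v[j{:}\beta]\bigr).$$
For our $f$, the sum over $\alpha$ vanishes unless $\beta=u_j+c_j$. Therefore
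$$(\Phi_jf)(u,v)=\pm\,h\bigl(v[j{:}\,u_j+c_j]\bigr)\in\Omega,\tag{4}$$
with a sign that depends only on $j,u,v,c$.

Let $P^*$ be the following distribution. The variables $Z_0,\dots,Z_\ell$ are independent uniform pairs $(u,v)$,
$$X=f(Z_0),\qquad W_j=(\Phi_jf)(Z_j),$$
and $Y$ is an independent fair bit.

**Lemma 10** *The distribution $P^*$ is positive, and it is generated by a model on $PJ_d(K_d)$.*

Proof: For the second claim, store $(c,h)$ in the hidden root whose children are $X,W_1,\dots,W_\ell$.

For the first, fix the values of all the $Z_j$. Then $X$ reads $h$ at one vertex $v^0$ of the cube $\{0,1\}^\ell$. By (4), $W_j$ reads $h$ at an endpoint of a fixed edge in direction $j$, and $c_j$ selects the endpoint.

These $\ell$ edges have different directions, so they form a forest. Root each tree, using $v^0$ as the root if the tree contains it. Choose $c$ so that each edge selects its endpoint farther from the root. For this $c$, the variables $X,W_1,\dots,W_\ell$ read $h$ at distinct vertices, so they are independent and uniform on $\Omega$. Since this $c$ has positive probability, $P^*$ is positive. □

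**Lemma 11** *Every model on $PJ_d(K_d)$ that generates $P^*$ has $P_x(Y=1)=1/2$ for all $x$.*

Proof: Take such a model, and discard all hidden and noise states of probability zero. The hidden and noise variables determine $\Omega$-valued functions $\hat f$ and $\hat g_j$ with $X=\hat f(Z_0)$ and $W_j=\hat g_j(Z_j)$. These functions are independent of $Z_0,\dots,Z_\ell$. Hence
$$E\bigl[\hat f(z)\overline{\hat g_j(z')}\bigr]=E\bigl[X\overline{W_j}\mid Z_0=z,\ Z_j=z'\bigr]$$
is determined by $P^*$. Since $\Phi_j$ is unitary and all values in $\Omega$ have modulus 1, the quantity
$$E\|\Phi_j\hat f-\hat g_j\|^2=2\cdot4^\ell-2\operatorname{Re}E\langle\Phi_j\hat f,\hat g_j\rangle$$
is also determined by $P^*$. It is zero in the model of Lemma 10, so it is zero here. Thus $\hat f=\Phi_j^{-1}\hat g_j$ for every $j$ and every joint value of the hidden and noise variables.

Let $U_B$ be a parent of $Y$. Since $|B|\le d$, the set $B$ omits $X$ or some $W_j$. In either case, changing $U_B$ alone does not change $\hat f$. Changing the hidden parents of $Y$ one at a time shows that $\hat f$ depends on none of them.

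Consequently $X$ is independent of the hidden parents and private noise of $Y$, taken together. It follows that $P_x(Y=1)=P^*(Y=1\mid x)=1/2$. □

On $K_d$ itself, let $H=(c,h)$, and keep the mechanisms of $X$, the $W_j$ and the $Z_j$. Put $R=\{\pm h(v):v\in\{0,1\}^\ell\}$. Let $Y$ be a private fair bit when $X\in R$. When $X=x\notin R$, let $Y$ equal 1 with an arbitrary probability $\theta_x$.

Without intervention we always have $X\in R$, so this model generates $P^*$. Under $do(x)$, the event $x\in R$ has probability $\kappa\le2^d/q$, and
$$P_x(Y=1)=\kappa/2+(1-\kappa)\theta_x.$$
Taking $q\ge2^{d-1}/\varepsilon$, we have proved the following.

**Theorem 4** *For every $d\ge2$ and $0<\varepsilon<1/2$, there is a positive distribution $P^*$, generated by models on both $K_d$ and $PJ_d(K_d)$, with these properties.*

1. *On $PJ_d(K_d)$, every model that generates $P^*$ has $P_x(Y=1)=1/2$ for all $x$.*
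2. *On $K_d$, every assignment of values in $[\varepsilon,1-\varepsilon]$ to the numbers $P_x(Y=1)$ is attained by a model that generates $P^*$.*

*For the ordinary projection, $d=2$, the graph has five observable nodes and one hidden node with three children.*

## Conclusion

We have shown that the equivalence of a causal graph and its projection, which holds for identifiability, fails for bounds. For $m$ outcomes without children, projection can reduce a gap of $1-\varepsilon\ge1/2$ to $2^{-\Theta(\sqrt{\varepsilon m})}$ when $\varepsilon m$ is large, and no further. At a single positive distribution that fits both graphs, it can turn an almost arbitrary effect into an exactly determined one. Keeping hidden variables with up to a fixed number of children prevents neither failure.

Two questions remain. For fixed $\varepsilon$, Theorem 1 gives a vanishing gap on $PJ_d(G)$ when $d=o(\sqrt m)$, and we do not know whether this extends to all $d=o(m)$. We also do not know whether Theorems 2 and 3 hold when some outcomes cause others.
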